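# Sharp Bounds on the Lipschitz Growth of Iterates for a Minimum-Norm Fixed Point Algorithm in Euclidean Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**—Sombat et al. stated that a two-step iteration built from the powers $T^n$ converges to the minimum-norm fixed point of every closed σ-asymptotically quasi-nonexpansive mapping. We show that this is true on the real line and false in the Euclidean plane, and we determine how much regularity restores it. Let the averaging weight be constant, let the anchoring parameters $\alpha_n$ decrease to zero with divergent sum, and let $\ell_n\uparrow\infty$ with $\ell_n/n$ nonincreasing. In $\mathbb R^d$, $d\ge3$, the iteration succeeds for all quasi-nonexpansive $T$ with $\operatorname{Lip}(T^n)=O(\ell_n)$ if and only if an explicit averaged form of $\alpha_n\ell_n^2\to0$ holds. Such parameters exist exactly when $\sum\ell_n^{-2}=\infty$, and the same series decides the convergence of Schu's iteration. In the plane, $\alpha_n\operatorname{Lip}(T^n)^2\to0$ suffices for quasi-nonexpansive $T$, and if $n^2\alpha_n$ is nondecreasing, no positive bound on the upper limit does. The sufficient conditions are proved in Banach spaces with power-type convexity.

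**Keywords**—σ-asymptotically quasi-nonexpansive mapping, minimum-norm fixed point, growth of Lipschitz constants, Schu's iteration.

## I. Introduction

Goebel and Kirk [2] introduced asymptotically nonexpansive mappings, and Schu [3] approximated their fixed points by averaging $x_n$ with $T^nx_n$. Zegeye and Shahzad [4] added a shrinking step, which selects the fixed point of least norm in a Hilbert space. Pathak, Sahu and Cho [5] enlarged the class of mappings, and Sombat et al. [1] gave the following Banach space version.

Let $E$ be a real uniformly convex and uniformly smooth Banach space with duality mapping $J$, and put
$$\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2 .$$
For a nonempty closed convex set $C$, the generalized projection $\Pi_Cx$ minimizes $\phi(\cdot,x)$ on $C$ [7]. Given $T:C\to E$, write $T^{[n]}=T(\Pi_CT)^{n-1}$. We call $T$ *σ-asymptotically quasi-nonexpansive* if its fixed point set $F(T)$ is nonempty and
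$$\phi(z,T^{[n]}x)\le(1+k_n)\phi(z,x)+c_n\qquad(x\in C,\ z\in F(T),\ n\ge1),\tag{1}$$
where $k_n,c_n\ge0$, $k_n\to0$ and $\sum c_n<\infty$. The order of the arguments is the one used in the proofs of [1]. If $k_n=c_n=0$, then $T$ is *quasi-nonexpansive*. A mapping is *closed* if its graph is closed.

For such mappings $T_1,\dots,T_N$ with $\mathcal F=\bigcap F(T_i)\ne\emptyset$, the scheme of [1] is
$$\begin{cases}x_1\in C,\quad y_n=\Pi_C[(1-\alpha_n)x_n],\\[2pt] x_{n+1}=J^{-1}\Big(\beta_{n,0}Jx_n+\sum_{i=1}^N\beta_{n,i}JT_i^{[n]}y_n\Big).\end{cases}\tag{2}$$
Here $\beta_{n,i}\ge a>0$, $\sum_{i=0}^N\beta_{n,i}=1$, and $\{\alpha_n\}\subset(0,1)$ is *admissible*, meaning that $\alpha_n\to0$ and $\sum\alpha_n=\infty$. For one self-mapping of a Hilbert space and a constant weight $\beta\in(0,1)$, it becomes
$$x_{n+1}=\beta x_n+(1-\beta)T^n\big((1-\alpha_n)x_n\big).\tag{3}$$

Theorem 2 of [1] asserts that (2) converges to the point of least norm in $\mathcal F$ whenever the $T_i$ are closed. A proof must pass from near-fixed points of $T^n$ to near-fixed points of $T$. The arguments known to us do this with an estimate that is uniform in $n$, such as a common Lipschitz constant [3], [4] or a common Hölder bound [6] for the powers. Nothing of this kind is assumed in [1], and the term comparing $T_i^{[n+1]}y_{n+1}$ with $T_i^{[n+1]}y_n$ in its formula (31) is left uncontrolled.

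We ask how fast the Lipschitz constants $\ell_n$ of the powers may grow. The relevant condition is
$$\lim_{n\to\infty}\ \sup_{m\ge n}\ \frac{\sum_{j=n}^m\alpha_j}{1+\sum_{j=n}^m\ell_j^{-q}}=0,\tag{4}$$
with $q=2$ in Euclidean spaces. It holds if $\alpha_n\ell_n^q\to0$. For monotone parameters and regular growth, we prove that (4) is necessary and sufficient in every finite dimension $d\ge3$. We also prove that the pointwise condition is sharp already in the plane, and that no condition is needed on the line.

The examples act as a half-turn on a circle. A thin strip beside the circle slowly carries points through one extra half-turn. Near a chosen point of the circle, points on one side therefore come back at even times, and points on the other side at large odd times. The iteration hops between the two sides in step with the parity of $n$. A hop of length $1/\ell_n$ brings it only about $\ell_n^{-2}$ closer to the fixed point, and the shrinking step can cancel this gain. The device of defining a mapping on a model set and composing with a Lipschitz retraction is familiar from Lin and Sternfeld [10].

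## II. Some Lemmas

By taking maxima, we use the same $k_n,c_n$ for all $T_i$.

**Lemma 1.**

1. [7] $\phi(z,\Pi_Cx)+\phi(\Pi_Cx,x)\le\phi(z,x)$ *for $z\in C$ and $x\in E$.*
2. [8] *If $\{u_n\}$ is bounded and $\phi(u_n,v_n)\to0$, then $\|u_n-v_n\|\to0$.*
3. [1] *If $T$ is closed and satisfies* (1), *then $F(T)$ is closed and convex.*

*Proof of 3.* Closedness is immediate. If $u=tz+(1-t)z'$ with $z,z'\in F(T)$ and $0<t<1$, then (1) gives
$$\phi(u,T^{[n]}u)\le k_n\big(t\phi(z,u)+(1-t)\phi(z',u)\big)+c_n\to0 .$$
By 1 and 2, both $\Pi_CT^{[n]}u$ and its image $T^{[n+1]}u$ tend to $u$. Hence $Tu=u$. ∎

For the scheme (2), put $w_n=(1-\alpha_n)x_n$, $\gamma_n=(1-\beta_{n,0})\alpha_n\in[a\alpha_n,\alpha_n]$, and
$$d_n=\beta_{n,0}\phi(x_{n+1},x_n)+\sum_{i=1}^N\beta_{n,i}\phi(x_{n+1},T_i^{[n]}y_n)+(1-\beta_{n,0})\phi(y_n,w_n).$$

**Lemma 2.** *For $z\in\mathcal F$ we have $\phi(z,y_n)\le\phi(z,x_n)+\|z\|^2$ and*
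$$\phi(z,x_{n+1})+d_n\le(1-\gamma_n)\phi(z,x_n)+\gamma_n\big(\|z\|^2-(1-\alpha_n)\|x_n\|^2\big)+k_n\phi(z,y_n)+c_n .\tag{5}$$

*Proof.* If $J\bar x=\sum\beta_iJv_i$ is a convex combination, expanding $\phi$ gives
$$\phi(z,\bar x)+\sum\beta_i\phi(\bar x,v_i)=\sum\beta_i\phi(z,v_i).$$
Apply this with $\bar x=x_{n+1}$. Then use (1), Lemma 1(1) and the identity
$$\phi(z,w_n)=(1-\alpha_n)\phi(z,x_n)+\alpha_n\big(\|z\|^2-(1-\alpha_n)\|x_n\|^2\big).$$
The last two facts also give the bound on $\phi(z,y_n)$. ∎

The next lemma plays the role of Maingé's lemma [9].

**Lemma 3.** *Let $A_n\ge0$, $\limsup(A_{n+1}-A_n)\le0$, and let $\{\alpha_n\}$ be admissible. Suppose that for each $\varepsilon>0$ there is $c>0$ such that every large $n$ with $A_n\ge\varepsilon$ satisfies*
$$A_{n+1}\le A_n-c\alpha_n\quad\text{or}\quad A_{n+2}\le A_n-c(\alpha_n+\alpha_{n+1}).$$
*Then $A_n\to0$.*

*Proof.* Start at an index beyond which the hypothesis applies and $A_{n+1}\le A_n+\varepsilon$. Advance by one step when $A_n<\varepsilon$, and otherwise by the one or two steps that the hypothesis provides. Since $\sum\alpha_n=\infty$, some visited term is below $\varepsilon$. All later visited terms are below $2\varepsilon$, and the skipped ones are below $3\varepsilon$. ∎

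Call $\{\ell_n\}\subset[1,\infty)$ a *growth sequence* if it is nondecreasing and unbounded and $\ell_n/n$ is nonincreasing.

**Lemma 4.** *For every growth sequence $\{\ell_n\}$ there is an increasing concave bijection $\Lambda:[0,\infty)\to[2,\infty)$ with $\ell_n\le\Lambda(n)\le6\ell_n$ and the following property. For each $t>0$, the function*
$$\Theta_t(\theta,u)=u\,\Lambda\big(\Lambda^{-1}(\theta/u)+t\big),\qquad\Theta_t(\theta,0)=\theta,$$
*is $4\Lambda(t)$-Lipschitz on $\{\theta\ge2u\ge0\}$.*

*Proof.* The function $\lambda(t)=\min\{\ell_1t,\ \inf_j\ell_j(1+t/j)\}$ is continuous and concave, with $\lambda(0)=0$ and $\ell_n\le\lambda(n)\le2\ell_n$. Being unbounded above, it is strictly increasing. Put
$$\Lambda(t)=2+2\int_0^1\lambda(ts)\,ds .$$
Then $\Lambda$ is concave and $2+\lambda\le\Lambda\le2+2\lambda$. Moreover, $t^2\Lambda'(t)=2\int_0^t(\lambda(t)-\lambda(s))\,ds$ is positive and nondecreasing.

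For $\theta>2u>0$, let $\tau=\Lambda^{-1}(\theta/u)$ and $r=\Lambda'(\tau+t)/\Lambda'(\tau)$. Then $\tau^2/(\tau+t)^2\le r\le1$ and $\partial_\theta\Theta_t=r$. By concavity,
$$0\le\partial_u\Theta_t=\Lambda(\tau+t)-\Lambda(\tau)+(1-r)\Lambda(\tau)\le\Lambda(t)+\frac{2t}{\tau+t}\Lambda(\tau+t)\le3\Lambda(t).$$
Continuity at $u=0$ follows from $0\le\Theta_t(\theta,u)-\theta\le u\Lambda(t)$. ∎

For $0<\eta\le1/2$, let $Z_\eta$ be the flat cylinder $(\mathbb R/2\pi\mathbb Z)\times[0,\eta]$. Fix $\kappa\in(0,1/2)$. A point $(\theta,u)$ with $|\theta|\le\pi$ is *in phase with $n$* if
$$u>0\quad\text{and}\quad\kappa\le(-1)^{n+1}\theta/u\le1-\kappa .$$

**Lemma 5.** *Let $\Lambda$ be as in Lemma 4.*

1. *For each $\eta$ there is a fixed point free $f:Z_\eta\to Z_\eta$ that does not increase $u$ and satisfies $f(\theta,0)=(\theta+\pi,0)$ and $\operatorname{Lip}(f^n)\le M_\kappa\Lambda(n)$, where $M_\kappa$ depends only on $\kappa$. If $(\theta,u)$ is in phase with $n$ and $u\Lambda(n)\ge\pi$, then $f^n(\theta,u)=((-1)^nu,u)$.*
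2. *For $\varepsilon,c\in(0,1/2]$ there are $\eta\le\varepsilon$, numbers $0<h_n\le\min\{\eta,\pi/\Lambda(n)\}$ with $1\le h_n/h_{n+1}\le1+\varepsilon$, and a fixed point free $g:Z_\eta\to Z_\eta$ with $\operatorname{Lip}(g^n)=O(\Lambda(n))$. If $(\theta,u)$ is in phase with $n$ and $u\ge ch_n$, then $g^n(\theta,u)=((-1)^nv,v)$ for some $v\in[h_n/(1+\varepsilon),h_n]$.*

The proof is in Appendix C.

## III. Strong Convergence Theorems and Their Sharpness

On the line, the assertion of [1] needs no further hypothesis.

**Theorem 1.** *Let $E=\mathbb R$, and let $T_1,\dots,T_N:C\to\mathbb R$ be closed and σ-asymptotically quasi-nonexpansive with $\mathcal F\ne\emptyset$. For every admissible $\{\alpha_n\}$, the sequence* (2) *converges to the point of least modulus in $\mathcal F$.*

For general $E$ we assume that, for some $q\ge2$, every bounded set $B$ has a constant $c_B>0$ with
$$\phi(x,y)\ge c_B\|x-y\|^q\qquad(x,y\in B).\tag{6}$$
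Hilbert spaces satisfy (6) with $q=2$. Recall that $I-T$ is *demiclosed at zero* if $u_n\rightharpoonup u$ and $u_n-Tu_n\to0$ imply $Tu=u$.

**Theorem 2.** *Let $E$ satisfy* (6), *and let $\{\alpha_n\}$ be admissible and nonincreasing. Let $T_1,\dots,T_N:C\to E$ be σ-asymptotically quasi-nonexpansive with $\mathcal F\neq\emptyset$, $k_n=o(\alpha_n)$ and $\operatorname{Lip}(T_i^{[n]})\le\ell_n$, where $\ell_n\ge1$. Assume one of the following:*

(i) *each $I-T_i$ is demiclosed at zero and $\alpha_n\ell_n^q\to0$;*

(ii) *$\dim E<\infty$ and* (4) *holds.*

*Then the sequence* (2) *converges strongly to the point of least norm in $\mathcal F$.*

The next two theorems show that these conditions are sharp for $q=2$, even when $k_n=c_n=0$.

**Theorem 3.** *Let $\beta\in(0,1)$ and $\varepsilon>0$. Let $\{\alpha_n\}$ be admissible and nonincreasing, with $n^2\alpha_n$ nondecreasing. There is a quasi-nonexpansive Lipschitz mapping $T:\mathbb R^2\to\mathbb R^2$ with exactly one fixed point and*
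$$\limsup_{n\to\infty}\ \alpha_n\operatorname{Lip}(T^n)^2\le\varepsilon$$
*such that, for all $x_1$ in a nonempty open set, the sequence* (3) *converges to a point that is not fixed by $T$.*

In dimension three, one mapping tests all monotone parameter sequences at once.

**Theorem 4.** *Let $\{\ell_n\}$ be a growth sequence and let $\beta,\bar\alpha\in(0,1)$. There are a quasi-nonexpansive $T:\mathbb R^3\to\mathbb R^3$, with $F(T)=\{p\}$ and $\operatorname{Lip}(T^n)=O(\ell_n)$, and a nonempty open set $U$ with the following property. If $\{\alpha_n\}\subset[0,\bar\alpha]$ is nonincreasing and* (3) *converges to $p$ for some $x_1\in U$, then $\sum\ell_n^{-2}=\infty$ and* (4) *holds with $q=2$.*

Composing with an orthogonal projection transfers both examples to every Hilbert space of larger dimension. In particular, among nonzero Hilbert spaces, Theorem 2 of [1] holds only for the line.

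**Corollary 1.** *Let $3\le d<\infty$ and $\beta\in(0,1)$. Let $\{\ell_n\}$ be a growth sequence, and let $\{\alpha_n\}$ be admissible and nonincreasing. The following are equivalent:*

(i) *for every quasi-nonexpansive $T:\mathbb R^d\to\mathbb R^d$ with $\operatorname{Lip}(T^n)=O(\ell_n)$ and every $x_1$, the sequence* (3) *converges to the minimum-norm fixed point;*

(ii) *condition* (4) *holds with $q=2$.*

*Proof.* Condition (4) is unchanged when $\ell_n$ is multiplied by a constant. Apply Theorems 2 and 4. ∎

Here and below, $\operatorname{Lip}(T^n)=O(\ell_n)$ means $\sup_{n\ge1}\operatorname{Lip}(T^n)/\ell_n<\infty$.

## IV. Applications

In this section $d$, $\beta$ and $\{\ell_n\}$ are as in Corollary 1. We first decide when the parameters can be tuned to a given growth rate.

**Corollary 2.** *A nonincreasing admissible sequence satisfying Corollary 1*(i) *exists if and only if $\sum\ell_n^{-2}=\infty$.*

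*Proof.* Necessity is part of Theorem 4. If the series diverges, take
$$\alpha_n=\ell_n^{-2}\Big/\Big(1+\sum_{j\le n}\ell_j^{-2}\Big).$$
This sequence is nonincreasing, its sum diverges by the Abel–Dini theorem, and $\alpha_n\ell_n^2\to0$. ∎

The case $\alpha_n=0$ of (3) is Schu's iteration [3].

**Corollary 3.** *The iteration $x_{n+1}=\beta x_n+(1-\beta)T^nx_n$ converges to a fixed point, for every $x_1$ and every quasi-nonexpansive $T:\mathbb R^d\to\mathbb R^d$ with $\operatorname{Lip}(T^n)=O(\ell_n)$, if and only if $\sum\ell_n^{-2}=\infty$.*

*Proof.* Necessity follows from Theorem 4. For sufficiency, rescale so that $\operatorname{Lip}(T^n)\le\ell_n$, and put $r_n=\|T^nx_n-x_n\|$. For $z\in F(T)$,
$$\|x_{n+1}-z\|^2\le\|x_n-z\|^2-\beta(1-\beta)r_n^2 .$$
Hence $\sum r_n^2<\infty$, so $\liminf\ell_n(r_n+r_{n+1})=0$. Since
$$\|Tx_{n+1}-x_{n+1}\|\le r_{n+1}+\ell_1(\ell_n+1)r_n,$$
some cluster point is fixed. The distances to it are nonincreasing, so the whole sequence converges to it. ∎

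## V. Example

Table I specializes these results to quasi-nonexpansive self-mappings of $\mathbb R^d$ with $\operatorname{Lip}(T^n)=O(n^r)$. Here $0<r\le1$ and $0<s\le1$.

**TABLE I.** Exponents for which (3) always succeeds

| Parameters | Dimension | Exact range |
|---|---|---|
| any admissible $\alpha_n$ | $d=1$ | all $r$ |
| $\alpha_n=(n+2)^{-s}$ | $d\ge2$ | $r<s/2$ |
| best nonincreasing admissible $\alpha_n$ | $d\ge3$ | $r\le1/2$ |
| $\alpha_n=0$ (any fixed point accepted) | $d\ge3$ | $r\le1/2$ |

The experiment in [1] uses $\alpha_n=1/(n+2)$ on the real line. In the plane, this choice tolerates growth $o(\sqrt n)$, and it can fail with $\operatorname{Lip}(T^n)\le\varepsilon\sqrt n$ for all large $n$, however small $\varepsilon>0$ is.

## VI. Conclusion

Beyond dimension one, closedness does not make (2) converge to a fixed point in Hilbert spaces, but a uniform Lipschitz bound on the powers is much more than is needed. Under the hypotheses of Corollary 1, the exact requirement is (4). We have not decided whether (4) itself is necessary in the plane, or whether the exponent in Theorem 2 is optimal for $q>2$.

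## Appendix A. Proof of Theorem 1

First let $T$ be one of the $T_i$, and let $p\in F(T)$. By (1), $T$ is locally bounded. Being closed, it is continuous. Put $S=\Pi_CT$, so that $S^n=\Pi_CT^{[n]}$.

**Step 1.** *If $x\ge p$, then $T^{[n]}x\le x$ and $S^nx\le x$. If $x\le p$, the reverse inequalities hold.*

Suppose that $x>p$ and $T^{[n]}x>x$. Choose $x'\in(p,x)$ with $T^{[n]}x'>x$. Then $S^nx'\ge x$, so $S^n[p,x']\supset[p,x]$. It follows that $x\in S^{nm}[p,x']$ for all $m$. Letting $m\to\infty$ in (1) gives $x-p\le x'-p$, a contradiction. The other assertions follow from the monotonicity of $\Pi_C$ and by symmetry.

Step 1 also gives $F(S)=F(T)$. Indeed, if $y>p$ and $Ty\ne y$, then $Sy\le\max\{Ty,p\}<y$, and the case $y<p$ is symmetric.

**Step 2.** *If $Ty\ne y$, $\xi_j\to y$ and $S^{n_j}\xi_j\to y$ with $n_j\ge1$, then $n_j$ is even for large $j$.*

Assume $y>p$, and write $n=n_j$ and $z_m=S^m\xi_j$. By Step 1, those of $z_0,\dots,z_n$ that are at least $p$ lie in $[z_n,z_0]$, and this interval shrinks to $y$. Since $z_1\to Sy\ne y$, we have $z_1<p$ for large $j$. By Step 1 again, the remaining points lie in $[z_1,z_{n+1}]$, which shrinks to $Sy$.

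Points near $y$ are sent near $Sy$. Hence $z_{n-1}\to Sy$, and $S^2y=y$. For large $j$ the orbit therefore alternates between the two intervals, so $n$ is even.

**Step 3.** Now let $p$ be the point of least modulus in $\mathcal F$. By symmetry assume $p\ge0$. Put $e_n=x_n-p$ and fix $\varepsilon>0$.

Suppose that $e_n\ge\varepsilon$ or $x_n\le-\varepsilon$. For large $n$, the point $y_n$ lies between $p$ and $x_n$, and $|y_n-p|\le|e_n|-\varepsilon\alpha_n$. Step 1 and (1) give, for large $n$,
$$-(1+a)|e_n|\le\operatorname{sgn}(e_n)\,(T_i^{[n]}y_n-p)\le|e_n|-\varepsilon\alpha_n .$$
Since $a\le\beta_{n,0}\le1-a$, we obtain
$$-(1-a)|e_n|\le\operatorname{sgn}(e_n)\,e_{n+1}\le|e_n|-a\varepsilon\alpha_n ,$$
and hence
$$e_{n+1}^2\le e_n^2-a\varepsilon^2\alpha_n .\tag{7}$$
With $\varepsilon=1$, this shows that for large $n$ the quantity $|e_n|$ can increase only when $x_n$ lies in a fixed bounded interval. By (5), $\{x_n\}$ is then bounded, and
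$$e_{n+1}^2\le e_n^2-d_n+o(1).\tag{8}$$

The remaining case with $|e_n|\ge\varepsilon$ is $-\varepsilon<x_n\le p-\varepsilon$. Then $p>0$, so $p=\min\mathcal F$ and $\operatorname{dist}(x_n,\mathcal F)\ge\varepsilon$. Suppose that $d_n+d_{n+1}\to0$ along a sequence of such indices. Along a subsequence, the points
$$x_n,\quad y_n,\quad y_{n+1},\quad T_i^{[n]}y_n,\quad T_i^{[n+1]}y_{n+1}$$
have a common limit $y\in C\setminus\mathcal F$. Step 2 then makes both $n$ and $n+1$ even, which is impossible. By (8), there is therefore $c>0$ with $e_{n+2}^2\le e_n^2-c$ for all large indices of this kind. Together with (7) and Lemma 3, this gives $e_n\to0$. ∎

## Appendix B. Proof of Theorem 2

Let $p$ be the point of least norm in $\mathcal F$. For large $n$ we have $k_n\le\gamma_n/2$, and Lemma 2 gives
$$\phi(p,x_{n+1})\le\max\{\phi(p,x_n),3\|p\|^2\}+c_n .$$
Thus all the sequences in (2) are bounded. Put $A_n=\phi(p,x_n)+\sum_{j\ge n}c_j$. By (5),
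$$A_{n+1}+d_n\le A_n+\gamma_n(B_n-A_n),\qquad B_n=\|p\|^2-\|x_n\|^2+o(1).\tag{9}$$

The following claim is a quantitative form of Schu's comparison of consecutive powers [3]; see also [11, Lemma 3.1].

**Claim.** *Along any subsequence on which $\ell_n^q(d_n+d_{n+1}+\alpha_n)\to0$, we have $x_n-y_n\to0$ and $y_n-T_iy_n\to0$ for each $i$.*

By (6) and $\alpha_{n+1}\le\alpha_n$, the points $x_n$, $y_{n+1}$, $T_i^{[n]}y_n$ and $T_i^{[n+1]}y_{n+1}$ are all within $o(1/\ell_n)$ of $y_n$. The Lipschitz bound shows that $v_n=T_i^{[n]}y_{n+1}$ satisfies $v_n-y_n\to0$. Then $\phi(y_n,\Pi_Cv_n)\le\phi(y_n,v_n)\to0$, so $\Pi_Cv_n-y_n\to0$. Since $T_i$ is Lipschitz and $T_i\Pi_Cv_n=T_i^{[n+1]}y_{n+1}$, the claim follows.

**Case (i).** Fix $\varepsilon>0$. Suppose that infinitely many $n$ satisfy
$$A_n\ge\varepsilon,\qquad A_{n+1}>A_n-\varepsilon\gamma_n/2,\qquad A_{n+2}>A_n-2\alpha_n .$$
Along these indices, (9) gives $d_n+d_{n+1}=O(\alpha_n)$. By the claim and demiclosedness, all weak cluster points of this subsequence lie in $\mathcal F$. Weak lower semicontinuity of the norm gives $\limsup B_n\le0$ along it. Then (9) contradicts the second displayed inequality. So Lemma 3 applies, $A_n\to0$, and $x_n\to p$.

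**Case (ii).** Put $D_n=\min_{z\in\mathcal F}\phi(z,x_n)+\sum_{j\ge n}c_j$. The minimizers are bounded, so (5) gives a constant $M$ with
$$D_{n+1}\le D_n-d_n+M\alpha_n .$$
Fix $\varepsilon>0$. By the claim and compactness, there is $c>0$ such that $d_n+d_{n+1}+\alpha_n\ge c\ell_n^{-q}$ for all large $n$ with $D_n\ge\varepsilon$. If $n$ is large and $D_j\ge\varepsilon$ for $n\le j\le m$, summation yields
$$2D_{m+2}+c\sum_{j=n}^m\ell_j^{-q}\le2D_n+(4M+1)\sum_{j=n}^m\alpha_j .$$
For large $n$, condition (4) bounds the last term by $\varepsilon+\frac c2\sum_{j=n}^m\ell_j^{-q}$. Therefore
$$D_{m+2}+\frac c4\sum_{j=n}^m\ell_j^{-q}\le D_n+\frac\varepsilon2 .\tag{10}$$
Condition (4) and $\sum\alpha_n=\infty$ force $\sum\ell_n^{-q}=\infty$. So every run of consecutive indices with $D_j\ge\varepsilon$ is finite. The first two terms of a late maximal run are at most $2\varepsilon$, and by (10) the others are at most $3\varepsilon$.

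Thus $D_n\to0$, and so $\operatorname{dist}(x_n,\mathcal F)\to0$ and $\limsup B_n\le0$. Now (9) and Lemma 3 give $x_n\to p$. ∎

## Appendix C. Proof of Lemma 5

We use an elementary pasting principle: on a geodesic metric space, a mapping that is $L$-Lipschitz on each member of a finite closed cover is $L$-Lipschitz.

Let $\iota(\theta,u)=(\theta+\pi,u)$. In $Z_\eta$, put
$$A=\{2u\le\theta\le\pi-u\},\qquad W=\{\theta=u\},\qquad V=\{-u\le\theta\le2u\}.$$
Then $Z_\eta=A\cup V\cup\iota A\cup\iota V$. The four *pieces* $A,W,\iota A,\iota W$ meet only on the circle $u=0$. Let $K$ be their union.

**A retraction.** Fix $\mu\ge1$. Let $Y$ be the union of the three segments $\{t(j,1):0\le t\le\mu\}$, $j=-1,1,2$, which share the origin. Choose a piecewise linear path $\Gamma:[-1,2]\to Y$ such that $\Gamma(j)=(j,1)$ for $j=-1,1,2$ and
$$\Gamma=\mu(1,1)\ \text{ on }[\kappa-1,-\kappa],\qquad\Gamma=\mu(2,1)\ \text{ on }[\kappa,1-\kappa].$$
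On $V$ define
$$R(\theta,u)=Q\big(u\,\Gamma(\theta/u)\big),\qquad Q(\theta,u)=\min\{1,\eta/u\}\,(\theta,u),$$
with both mappings fixing $(0,0)$. Let $R$ be the identity on $A$, and extend it to commute with $\iota$. The definitions agree on the common edges. The partial derivatives of $u\Gamma(\theta/u)$ and of $Q$ are bounded on the cone $-u\le\theta\le2u$. Hence $R$ is a retraction of $Z_\eta$ onto $K$ whose Lipschitz constant is bounded in terms of $\kappa$ and $\mu$ only.

Suppose that $G:K\to K$ commutes with $\iota$, fixes the circle $u=0$ pointwise, and maps the part $u>0$ of each piece into itself. Then $\iota GR$ has no fixed point, and
$$(\iota GR)^n=\iota^nG^nR .$$
Apply the pasting principle to the preimages of the pieces under $R$. It shows that, to bound $\operatorname{Lip}((\iota GR)^n)$, we need only bound $\operatorname{Lip}(G^n)$ on $A$ and on $W$.

**Proof of 1.** Take $\mu=1$, so that $R$ does not increase $u$. Let $G$ be the identity on $W$, and on $A$ put $G(\theta,u)=(\min\{\Theta_1(\theta,u),\pi-u\},u)$. Then on $A$,
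$$G^n(\theta,u)=(\min\{\Theta_n(\theta,u),\pi-u\},u).$$
Lemma 4 gives the Lipschitz bound for $f=\iota GR$.

Let $(\theta,u)$ be in phase with $n$. If $n$ is even, $R$ sends it to $(u,u)$, which $\iota^nG^n$ fixes. If $n$ is odd, $R$ sends it to $(2u,u)$. Since $\Theta_n(2u,u)=u\Lambda(n)\ge\pi$, its image under $f^n$ is $\iota(\pi-u,u)=(-u,u)$.

**Proof of 2.** Put $h(\tau)=\pi/(1+\Lambda(\tau))$. Choose $\tau_0\ge1/\varepsilon$ with $\eta:=h(\tau_0)\le\varepsilon$, and set
$$h_n=h(\tau_0+n),\qquad\mu=\frac1{c\varepsilon},\qquad\nu=\tau_0+2 .$$
Concavity of $\Lambda$ gives $h_n/h_{n+1}\le1+1/\tau_0\le1+\varepsilon$.

The points of $A$ with $u>0$ are $h(\tau)(\Lambda(t),1)$, where $\tau\ge\tau_0$ and $0\le t\le\tau$. Define $G$ on them by
$$(t,\tau)\mapsto(\min\{t+\nu,\tau+1\},\ \tau+1),$$
and on $W$ by $h(\tau)(1,1)\mapsto h(\tau+1)(1,1)$. The $n$-th power sends $(t,\tau)$ to $(\min\{t+\nu n,\tau+n\},\tau+n)$.

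Let $P_n(u)=u+\Theta_n(\pi-u,u)\ge\pi$. In the original coordinates, including $u=0$, the mapping $G^n$ on $A$ and on $W$ is respectively
$$\frac{\pi}{P_n(u)}\big(\min\{\Theta_{\nu n}(\theta,u),P_n(u)-u\},\ u\big)\qquad\text{and}\qquad\frac{\pi}{P_n(u)}(u,u).$$
Each entry in parentheses lies in $[0,P_n(u)]$. These entries and $P_n$ are $O(\Lambda(n))$-Lipschitz, by Lemma 4 and $\Lambda(\nu n)\le\nu\Lambda(n)$. Hence $g=\iota GR$ has the required growth.

Let $(\theta,u)$ be in phase with $n$, with $u\ge ch_n$, and write $\min\{\mu u,\eta\}=h(\tau)$. Either $\tau=\tau_0$, or $1+\Lambda(\tau)\le\varepsilon(1+\Lambda(\tau_0+n))$. In both cases $\tau_0\le\tau\le\tau_0+n$, and, by subadditivity of $\Lambda$,
$$v:=h(\tau+n)\in[h_n/(1+\varepsilon),h_n].$$
For even $n$, $R$ sends the point to $h(\tau)(1,1)$, and its image under $g^n$ is $(v,v)$. For odd $n$, $R$ sends it to the point of $A$ with parameters $(0,\tau)$. Since $\nu n\ge\tau+n$, its image under $g^n$ is $\iota(\pi-v,v)=(-v,v)$. ∎

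## Appendix D. Proof of Theorem 3

In this appendix and the next, put
$$s_*=\frac{1-\beta}{1+\beta},\qquad\delta=\frac18\min\{s_*,1-s_*\},$$
so that $s_*=1-\beta-\beta s_*$. The constants implied in $O(\eta)$, $O(u_n^2)$ and $O(\varepsilon)$ are absolute.

**The mapping.** Let $\kappa=(1-\alpha_1)\delta/8$. Let $\eta\le1/40$ be small, depending only on $\beta$, and let $H\ge1$. Apply Lemmas 4 and 5(1) to the growth sequence
$$\ell_n=\max\{2\pi/\eta,\ 8\pi/\sqrt{H\alpha_n}\}.$$

Identify $\mathbb R^2$ with $\mathbb C$, and identify $Z_\eta$ with the annulus $1\le|z|\le1+\eta$ through $z=(1+u)e^{i\theta}$. Let $S_0$ equal $f$ on the annulus and $-z$ on the unit disc. Let $P$ be the metric projection onto $\{\operatorname{Re}z\le1+\eta\}$ followed by the metric projection onto $\{|z|\le1+\eta\}$. Put $S=S_0P$.

Then $|Sz|\le|z|$, $F(S)=\{0\}$ and $S^n=S_0^nP$. By pasting, $\operatorname{Lip}(S^n)\le M'_\kappa\ell_n$ with $M'_\kappa$ independent of $H$. Thus
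$$\limsup\alpha_n\operatorname{Lip}(S^n)^2\le(8\pi M'_\kappa)^2/H\le\varepsilon$$
once $H$ is large.

Let $p=-(1+H)$ and $Tx=p+S(x-p)$. For $z_n=x_n-p$, the iteration (3) reads
$$z_{n+1}=\beta z_n+(1-\beta)S^n\zeta_n,\qquad\zeta_n=(1-\alpha_n)z_n+\alpha_n(1+H).$$

**The invariant region.** On $[0,\eta]$ put $\psi_n(u)=\min\{\eta-u,\ \alpha_n(H-u)\}$. This function is decreasing and $1$-Lipschitz. Let $b_n\in(0,\eta)$ solve $\psi_n(b)=32b^2$. Then
$$b_{n+1}\le b_n,\qquad b_n\ge\min\{\eta/2,\sqrt{H\alpha_n}/8\}=\pi/\ell_n .$$
We show that the following conditions pass from $n$ to $n+1$:
$$z_n=1+u_n+i(-1)^{n+1}s_nu_n,\qquad b_n\le u_n\le\eta,\qquad|s_n-s_*|\le\delta .\tag{11}$$
For $n=1$ they describe a set with nonempty interior.

Assume (11). The first projection in $P$ sends $\zeta_n$ to
$$1+t+i(-1)^{n+1}(1-\alpha_n)s_nu_n,\qquad t=u_n+\psi_n(u_n).$$
Hence $P\zeta_n=(1+v)e^{i\theta}$, where
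$$t\le v\le\min\{\eta,\ t+s_n^2u_n^2/2\},\qquad(-1)^{n+1}\theta=\arctan\frac{(1-\alpha_n)s_nu_n}{1+t}.$$
Since $\psi_n(u_n)\le32u_n^2$, we have $u_n\le v\le u_n+33u_n^2\le2u_n$. Also
$$(1-\alpha_1)s_nu_n/4\le(-1)^{n+1}\theta\le s_nu_n .$$
Thus $(\theta,v)$ is in phase with $n$, and $v\Lambda(n)\ge b_n\ell_n\ge\pi$. Lemma 5(1) gives $S^n\zeta_n=(1+v)e^{i(-1)^nv}$. Therefore
$$\begin{aligned}u_{n+1}&=\beta u_n+(1-\beta)\big((1+v)\cos v-1\big),\\ s_{n+1}u_{n+1}&=(1-\beta)(1+v)\sin v-\beta s_nu_n .\end{aligned}\tag{12}$$

From $v-v^2\le(1+v)\cos v-1\le v-v^2/2$ we obtain $u_{n+1}\le\eta$ and
$$\psi_n(u_n)-4u_n^2\le\frac{u_{n+1}-u_n}{1-\beta}\le\psi_n(u_n)-\frac\delta2u_n^2 .\tag{13}$$
If $\psi_n(u_n)\ge4u_n^2$, then $u_{n+1}\ge u_n\ge b_{n+1}$. Otherwise $u'=u_n-4u_n^2\ge u_n/2$ satisfies $\psi_n(u')\le8u_n^2\le32u'^2$, so $u_{n+1}\ge u'\ge b_n\ge b_{n+1}$.

Finally, $u_{n+1}=u_n+O(u_n^2)$, and (12) gives
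$$s_{n+1}-s_*=-\beta(s_n-s_*)+O(\eta).$$
We choose $\eta$ so that the error is at most $(1-\beta)\delta$. This proves (11) for all $n$.

**The limit.** By (13),
$$u_{n+1}\le u_n+(1-\beta)(H\alpha_n-\delta u_n^2/2).$$
Since $\alpha_n\to0$, Lemma 3 gives $u_n\to0$. Hence $z_n\to1$, whereas $S(1)=-1$. ∎

## Appendix E. Proof of Theorem 4

**The mapping.** Let $\varepsilon\le\delta$ be small, depending only on $\beta$. Apply Lemma 4 to $\{\ell_n\}$, and Lemma 5(2) with $\kappa=\delta$ and $c=(1-\bar\alpha)/2$. Use the spherical coordinates
$$\xi(\theta,u)=(\cos u\cos\theta,\ \cos u\sin\theta,\ \sin u),\qquad|u|\le\pi/2 .$$
Let $\bar u$ be the point of $[0,\eta]$ nearest to $u$. Choose a Lipschitz function $\chi$ with values in $[0,1]$ that equals $1$ on $[-1/2,1/2]$ and vanishes outside $(-1,1)$. For $r\ge0$ put
$$S(r\xi(\theta,u))=r\chi(u)\,\xi(g(\theta,\bar u)).$$
Then $\|Sz\|\le\|z\|$, and $F(S)=\{0\}$ because $g$ has no fixed point. The same formula with $g^n$ in place of $g$ gives $S^n$. Hence $S^n$ is $O(\ell_n)$-Lipschitz on the unit sphere and, by positive homogeneity, on $\mathbb R^3$.

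Let $e=(1,0,0)$, $p=-e$ and $Tx=p+S(x-p)$. For $z_n=x_n-p$, the iteration (3) reads
$$z_{n+1}=\beta z_n+(1-\beta)S^n\zeta_n,\qquad\zeta_n=(1-\alpha_n)z_n+\alpha_ne .$$

**The invariant region.** We show that the following conditions pass from $n$ to $n+1$:
$$\begin{gathered}z_n=\rho_n\big(1,\ (-1)^{n+1}s_nh_n,\ t_nh_n\big),\qquad|s_n-s_*|\le\delta,\qquad|t_n-1|\le\delta,\\ 0<\rho_n\le1,\qquad\alpha_n(1-\rho_n)\le\varepsilon\rho_n .\end{gathered}\tag{14}$$
Let $U$ be the set of $x_1$ with $|s_1-s_*|<\delta$, $|t_1-1|<\delta$ and $1/(1+\varepsilon)<\rho_1<1$. It is open, it does not depend on $\{\alpha_n\}$, and its points satisfy (14) for $n=1$.

Assume (14). Then
$$\zeta_n=\rho'\big(1,\ (-1)^{n+1}\lambda s_nh_n,\ \lambda t_nh_n\big),$$
where
$$\rho'=\rho_n+\alpha_n(1-\rho_n)\in[\rho_n,(1+\varepsilon)\rho_n],\qquad\lambda=\frac{(1-\alpha_n)\rho_n}{\rho'}\in\Big[\frac{1-\bar\alpha}{1+\varepsilon},1\Big].$$
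Since $h_n\le\varepsilon$, the spherical coordinates $(\theta,u)$ of $\zeta_n$ satisfy
$$(-1)^{n+1}\theta=\lambda h_n(s_n+O(\varepsilon)),\qquad u=\lambda h_n(t_n+O(\varepsilon)).$$
As $\lambda h_n\le\eta$, for small $\varepsilon$ we get
$$\frac{(-1)^{n+1}\theta}{\lambda h_n}\in[6\delta,1-6\delta],\qquad\frac{\bar u}{\lambda h_n}\in[1-2\delta,1+2\delta].$$
So $(\theta,\bar u)$ is in phase with $n$, $\bar u\ge ch_n$, and $\chi(u)=1$. By Lemma 5(2),
$$S^n\zeta_n=\rho''\Big(1,\ (-1)^n\tan v,\ \frac{\tan v}{\cos v}\Big),\qquad\rho''=\|\zeta_n\|\cos^2v,$$
with $h_n/(1+\varepsilon)\le v\le h_n$.

Since $\delta\le1/16$, we have $s_n^2+t_n^2\le(1-7\delta)^2+(1+\delta)^2\le2-8\delta$. Therefore
$$1\le\|\zeta_n\|/\rho'\le1+(1-4\delta)h_n^2\le1+v^2\le1/\cos^2v ,$$
and so
$$(1-h_n^2)\rho'\le\rho''\le\rho'\le1 .\tag{15}$$
Thus $\rho_{n+1}=\beta\rho_n+(1-\beta)\rho''$ lies in $(0,1]$, and $1-\varepsilon^2\le\rho_{n+1}/\rho_n\le1+\varepsilon$. Comparing the other two coordinates and using $h_n/h_{n+1}=1+O(\varepsilon)$, we find
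$$s_{n+1}-s_*=-\beta(s_n-s_*)+O(\varepsilon),\qquad t_{n+1}-1=\beta(t_n-1)+O(\varepsilon).$$
We choose $\varepsilon$ so that both errors are at most $(1-\beta)\delta$.

It remains to check the last inequality in (14). If $\alpha_n(1-\rho_n)\ge\varepsilon\rho_n/2$, then (15) gives $\rho''\ge(1-\varepsilon^2)(1+\varepsilon/2)\rho_n\ge\rho_n$. So $\rho_{n+1}\ge\rho_n$, and the inequality persists because $\alpha_{n+1}\le\alpha_n$. Otherwise,
$$\alpha_{n+1}(1-\rho_{n+1})\le(\varepsilon/2+\varepsilon^2)\rho_n\le\varepsilon(1-\varepsilon^2)\rho_n\le\varepsilon\rho_{n+1}.$$
This proves (14) for all $n$.

**Necessity.** By (15),
$$\rho_{n+1}\ge(1-h_n^2)\rho_n+\frac{1-\beta}2\,\alpha_n(1-\rho_n).\tag{16}$$
Suppose that $x_n\to p$, so that $\rho_n\to0$. Then (16) forces $\sum h_n^2=\infty$. Since $h_n\le\pi/\ell_n$, it follows that $\sum\ell_n^{-2}=\infty$.

For large $n$ we have $\rho_j\le1/2$ for all $j\ge n$. Summing (16) gives, for every $m\ge n$,
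$$\frac{1-\beta}4\sum_{j=n}^m\alpha_j\le\rho_{m+1}+\sum_{j=n}^mh_j^2\rho_j\le\pi^2\Big(\sup_{j\ge n}\rho_j\Big)\Big(1+\sum_{j=n}^m\ell_j^{-2}\Big).$$
Letting $n\to\infty$ yields (4) with $q=2$. ∎
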